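# Nearly Optimal Dynamic Regret for Self-concordant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. (2017) showed that several Newton steps per round give small dynamic regret on self-concordant losses, provided consecutive minimizers are very close in the local norm. They asked what multiple queries achieve when change is measured by the functional variation $F$. We answer this question for self-concordant losses, up to logarithmic factors, for every horizon $T$ and every number $K$ of queries per round. When only the current loss can be queried, the dimension-free minimax regret is $\widetilde\Theta(F\min\{T,1+F/K^2\})$. When earlier losses can also be queried, it is $\widetilde\Theta(F\min\{T,1+\sqrt F/K\})$. Thus Newton's method can be accelerated within a round, but the acceleration cannot be carried across rounds, and queries to an outdated loss can be polynomially more valuable than queries to the current one. The lower bounds hold for randomized learners that see derivatives of all orders, and for losses that are finite everywhere.

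**Keywords:** Dynamic regret, Self-concordant functions, Functional variation, Oracle complexity

## 1. Introduction

In online convex optimization, a learner commits to a point $\mathbf x_t$ of a convex set $\mathcal X$ and then pays $f_t(\mathbf x_t)$ for a convex loss $f_t$. In a changing environment its performance is measured by the dynamic regret
$$R_T^*=\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf x_t^*)\big),\qquad \mathbf x_t^*\in\arg\min_{\mathcal X}f_t .$$

Zhang et al. (2017) studied how $R_T^*$ improves when each loss can be queried several times. Their result for self-concordant losses needs no strong convexity, smoothness or gradient bound. However, it requires consecutive minimizers to be within $1/12$ of each other in the local norm, and it gives no guarantee if this fails even once. They left open what multiple gradients and Hessians achieve under the functional variation
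$$\mathcal F_T=\sum_{t=2}^T v_t,\qquad v_t=\sup_{\mathbf x\in\mathcal X}|f_t(\mathbf x)-f_{t-1}(\mathbf x)| .$$
For their gradient method, they also asked whether acceleration can reduce the number of queries.

A learner that minimizes each loss exactly has $R_T^*\le2\mathcal F_T$ when it starts from $\mathbf x_1^*$. The problem is therefore to determine the price of having only $K$ queries per round. We solve it for self-concordant losses, up to logarithmic factors.

- We give an affine-invariant algorithm with regret $\widetilde O(\mathcal F_T+\mathcal F_T^2/K^2)$. It queries only the current loss and needs no knowledge of $T$ or $\mathcal F_T$.
- Our main result is a matching lower bound. On a fixed loss, a gap $\Delta$ created by a bounded change can be removed with $\widetilde O(\sqrt\Delta)$ queries. We show that further changes, whose total size is a small fraction of $\Delta$, force $\widetilde\Omega(\Delta/K^2)$ rounds.
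- If earlier losses may be queried, which we call *replay*, the optimal regret drops to $\widetilde\Theta(\mathcal F_T+\mathcal F_T^{3/2}/K)$.

Each rate is capped by $T\mathcal F_T$, the order of the regret of a learner that never moves.

**Application to Statistical Learning.** When $f_t$ is the loss on the $t$-th mini-batch, replay means keeping old data. Our replay algorithm keeps one mini-batch. In the worst case over self-concordant losses, unlimited memory of past gradients and Hessians cannot substitute for it.

## 2. Related Work

Dynamic regret goes back to Zinkevich (2003), and the functional variation to Besbes et al. (2015). For strongly convex and smooth losses, Mokhtari et al. (2016) bounded $R_T^*$ by the path-length of the minimizers. Zhang et al. (2017) added the squared path-length, and Zhao and Zhang (2021) added $\mathcal F_T$. These results depend on a condition number, which a self-concordant function need not have. A parallel line of work treats arbitrary comparator sequences under bounded gradients (Zhang et al., 2018; Baby and Wang, 2021; Wang et al., 2026).

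Acceleration in changing environments has mainly been studied for first-order methods. Madden et al. (2021) hold one loss fixed for several rounds while running Nesterov's method, and our replay algorithm uses the same device. Kamijima et al. (2026) study acceleration for time-varying objectives without strong convexity. Devolder et al. (2014) show that fast gradient methods must accumulate oracle errors. In our lower bound, every answer is exact for the current loss.

For a fixed self-concordant function with initial gap $\Delta$, the damped Newton method reaches a constant gap in $O(\Delta)$ steps (Nesterov and Nemirovskii, 1994). Dvurechensky and Nesterov (2024) obtain $\sqrt\Delta$ steps by path-following, up to a logarithm involving the size of the initial sublevel set in the local norm. Our inner loop and its analysis are theirs. We add a shrinking step that bounds this logarithm in terms of $\mathcal F_T$.

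Our lower bound follows the established method of revealing hidden directions one at a time under a random rotation (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2017; Carmon et al., 2020). Arjevani et al. (2019) give second-order lower bounds under a Lipschitz Hessian. The new ingredient here is a tree of cones that lets the adversary keep the remaining directions out of the Hessian at a small amortized cost in variation.

## 3. Online Learning with Multiple Hessians

We first fix the model, and then treat learners without and with replay. The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

### 3.1 Self-concordant Functions

**Definition 1.** A convex $C^3$ function $f$ on a nonempty open convex set $\mathcal X\subseteq\mathbb R^d$ is *self-concordant* if it tends to infinity at every boundary point of $\mathcal X$ and its restriction to every line satisfies $|f'''|\le2(f'')^{3/2}$.

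We write $\|\mathbf h\|_{\mathbf x}=(\mathbf h^\top\nabla^2f(\mathbf x)\mathbf h)^{1/2}$ for the local norm and $\|\cdot\|^*_{\mathbf x}$ for its dual. The Newton decrement is $\lambda(\mathbf x)=\|\nabla f(\mathbf x)\|_{\mathbf x}^*$.

**Assumption 2.**
1. The losses are self-concordant on a common domain $\mathcal X$, have positive definite Hessians, and attain their minima.
2. The learner starts from $\mathbf x_1=\mathbf x_1^*$.

The second condition removes the cost of solving the first problem from scratch. It plays the role of the long first round in Zhang et al. (2017).

A query returns the value, gradient and Hessian of a loss at a point. After committing to $\mathbf x_t$, the learner makes $K$ adaptive queries. Without replay, all of them go to $f_t$. With replay, each may go to any of $f_1,\dots,f_t$. Memory and computation are unrestricted.

### 3.2 Learning without Replay

Algorithm 1 computes two candidates and keeps the better one. The first is a damped Newton step. The second moves slightly toward $\mathbf x_1$ and then follows the curve along which the gradient shrinks without changing direction. All local norms refer to $f_t$.

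> **Algorithm 1: Online Newton Path-following**
>
> For $t=1,\dots,T$:
> 1. Submit $\mathbf x_t$.
> 2. Let $\mathbf y=\mathbf x_t-\frac1{1+\lambda(\mathbf x_t)}[\nabla^2f_t(\mathbf x_t)]^{-1}\nabla f_t(\mathbf x_t)$. If $K\le4$, set $\mathbf x_{t+1}=\mathbf y$ and end the round.
> 3. Let $\alpha=1/(4+4|f_t(\mathbf x_1)-f_t(\mathbf x_t)|)$, $\ \mathbf z^0=(1-\alpha)\mathbf x_t+\alpha\mathbf x_1$, $\ \mathbf g=\nabla f_t(\mathbf z^0)$, and $\beta_0=1$.
> 4. For $j=0,\dots,K-5$, let $\Lambda_j=\beta_j\|\mathbf g\|^*_{\mathbf z^j}$. Leave the loop if $\Lambda_j<1/2$. Otherwise set
> $$\beta_{j+1}=\beta_j\Big(1-\frac1{10\Lambda_j}\Big),\qquad \mathbf z^{j+1}=\mathbf z^j-[\nabla^2f_t(\mathbf z^j)]^{-1}\big(\nabla f_t(\mathbf z^j)-\beta_{j+1}\mathbf g\big).$$
> 5. Let $\mathbf x_{t+1}$ be whichever of $\mathbf y$ and the last $\mathbf z^j$ has the smaller value of $f_t$.

For $K\ge5$ the queried points are among $\mathbf x_t,\mathbf x_1,\mathbf y,\mathbf z^0,\dots,\mathbf z^{K-4}$, so the budget is respected.

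**Theorem 3.** Under Assumption 2, Algorithm 1 satisfies
$$R_T^*\le C\mathcal F_T\min\Big\{T,\ 1+\frac{\mathcal F_T\ln(2+\mathcal F_T)}{K^2}\Big\}.$$
If $v_t\le cK^2/\ln(2+\mathcal F_T)$ for every $t$, then $R_T^*\le22\mathcal F_T$.

In effect, $K$ queries remove a gap of about $K^2$. One might hope that a method with momentum removes about $(JK)^2$ in $J$ rounds, as it could on a fixed loss. Our main theorem rules this out.

**Theorem 4.** Let $T\ge2$, $K\ge1$ and $F\ge2$. There is a dimension $d$ with the following property. For every randomized learner without replay, some fixed sequence of $C^\infty$ losses on $\mathcal X=\mathbb R^d$ satisfies Assumption 2, has $\mathcal F_T\le F$, and gives
$$\mathrm E[R_T^*]\ge cF\min\Big\{T,\ 1+\frac F{K^2\ln^7F}\Big\}.$$
This holds even if a query returns the derivatives of all orders.

For constant $K$, one damped Newton step per round is therefore optimal up to logarithms. The two theorems also show how much change a given budget can absorb.

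**Corollary 5.** Let $T\ge2$ and $VT\ge2$. If $K\ge C\sqrt{V\ln(VT)}$, Algorithm 1 has regret $O(VT)$ whenever all $v_t\le V$. If $K\le\sqrt{V/\ln^7(VT)}$, every learner without replay has expected regret $\Omega(VT^2)$ on some sequence with $\mathcal F_T\le VT$.

### 3.3 Learning with Replay

With replay, the learner can ignore new losses until it has finished with an old one.

**Theorem 6.** Let $T\ge2$, $K\ge1$ and $F\ge2$. There is a deterministic learner with replay which, given $F$, guarantees
$$R_T^*\le CF\min\Big\{T,\ 1+\frac{\sqrt{F\ln F}}K\Big\}$$
whenever Assumption 2 holds and $\mathcal F_T\le F$. Conversely, Theorem 4 holds for learners with replay, with the lower bound $cF\min\{T,1+\sqrt F/K\}$.

For $K=1$ and $T\ge F$, replay lowers the minimax regret from $\widetilde\Theta(F^2)$ to $\widetilde\Theta(F^{3/2})$.

## 4. Analysis

Each lemma is stated where it is first needed. Those that are not quoted are proved after the corresponding theorem.

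### 4.1 Proof of Theorem 3

Let $\Delta_t=f_t(\mathbf x_t)-f_t(\mathbf x_t^*)$.

**Lemma 7.** Let $Q=\max\{1,cK^2/\ln(2+\mathcal F_T)\}$. If $\Delta_t\le2\mathcal F_T$, then
$$f_t(\mathbf x_{t+1})\le f_t(\mathbf x_t)-\tfrac1{11}\min\{\Delta_t,Q\}.$$

Set $f_{T+1}=f_T$. Passing from $f_t$ to $f_{t+1}$ changes the gap of any point by at most $2v_{t+1}$. Since $\Delta_1=0$, induction gives $\Delta_t\le2\sum_{s=2}^tv_s\le2\mathcal F_T$ and
$$\Delta_{t+1}\le\Delta_t-\tfrac1{11}\min\{\Delta_t,Q\}+2v_{t+1}.\tag{1}$$
Summing (1) yields $\sum_{t\le T}\min\{\Delta_t,Q\}\le22\mathcal F_T$. Also $\Delta_t\le\min\{\Delta_t,Q\}\max\{1,2\mathcal F_T/Q\}$. Together with $R_T^*\le2T\mathcal F_T$, this proves the first claim.

If all $v_t\le Q/22$, then (1) gives $\Delta_t\le Q$ by induction, and the second claim follows. ∎

### 4.2 Proof of Lemma 7

Let $\omega(r)=r-\ln(1+r)$ and $\omega_*(r)=-r-\ln(1-r)$. We use the following standard facts (Nesterov, 2004, Section 4.1).

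**Lemma 8.** Let $f$ be self-concordant with positive definite Hessian. Let $\mathbf x\in\mathcal X$ and $\lambda=\lambda(\mathbf x)$.

(a) If $\mathbf x+\mathbf h\in\mathcal X$, then $f(\mathbf x+\mathbf h)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf h\rangle\ge\omega(\|\mathbf h\|_{\mathbf x})$. If $\|\mathbf h\|_{\mathbf x}<1$, then $\mathbf x+\mathbf h\in\mathcal X$ and the same expression is at most $\omega_*(\|\mathbf h\|_{\mathbf x})$.

(b) The damped Newton step lowers $f$ by at least $\omega(\lambda)$.

(c) If $\lambda<1$, then $f(\mathbf x)-\min f\le\omega_*(\lambda)$, and the decrement after a full Newton step is at most $\lambda^2/(1-\lambda)^2$.

Write $f=f_t$, $\mathbf x^*=\mathbf x_t^*$ and $A=1+\mathcal F_T$.

*The damped step.* If $\lambda(\mathbf x_t)\ge1/2$, the step gains at least $\omega(1/2)>1/11$. Otherwise it gains at least $\lambda^2/3$, while $\Delta_t\le\lambda^2$. In both cases it gains at least $\min\{\Delta_t,1\}/11$. This settles the case $K\le4$, so let $k=K-4\ge1$.

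*The shrinking step.* Both $\mathbf x_t$ and $\mathbf x_1$ have $f$-gap at most $2\mathcal F_T$, and hence so does $\mathbf z^0$. Moreover $\alpha\ge1/(8A)$ and $f(\mathbf z^0)\le f(\mathbf x_t)+1/4$.

Let $|\cdot|$ be the local norm of $f_1$ at its minimizer $\mathbf x_1$. A point with $f$-gap at most $2\mathcal F_T$ has $f_1$-gap at most $4\mathcal F_T$. By (a) and $\omega(r)\ge r/2-1/5$, it lies within $8A$ of $\mathbf x_1$. Thus $|\mathbf z^0-\mathbf x^*|\le16A$.

By (a) again, the point $\mathbf u=\mathbf x_1+(\mathbf z^0-\mathbf x^*)/(32A)$ lies in $\mathcal X$ and has $f_1$-gap at most $\omega_*(1/2)<1$. Its $f$-gap is therefore at most $2A$. By convexity, the same bound holds at
$$(1-\alpha)\mathbf x_t+\alpha\mathbf u=\mathbf z^0+\frac{\alpha}{32A}(\mathbf z^0-\mathbf x^*).$$
The gradient inequality at $\mathbf z^0$ now gives
$$\langle\mathbf g,\mathbf z^0-\mathbf x^*\rangle\le E:=512A^3.\tag{2}$$

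*The inner loop.* This part follows Dvurechensky and Nesterov (2024). Let $\mathbf e_j=\nabla f(\mathbf z^j)-\beta_j\mathbf g$. We claim $\|\mathbf e_j\|^*_{\mathbf z^j}\le0.02$, which is clear for $j=0$. If it holds for $j$, the self-concordant function $f-\beta_{j+1}\langle\mathbf g,\cdot\rangle$ has decrement at most $0.12$ at $\mathbf z^j$. The claim for $j+1$ follows from (c), since $(0.12/0.88)^2<0.02$.

The step $\mathbf h=\mathbf z^{j+1}-\mathbf z^j$ satisfies $\|\mathbf h\|_{\mathbf z^j}\le0.12$ and $\beta_j\langle\mathbf g,\mathbf h\rangle\le-0.08\Lambda_j$. Since $\Lambda_j\ge1/2$, (a) gives
$$f(\mathbf z^{j+1})-f(\mathbf z^j)\le-0.08\Lambda_j+0.0024+\omega_*(0.12)\le-\Lambda_j/20.$$

If the loop is left early, the last point has decrement at most $0.52$, and so has gap at most $1/4$. Otherwise let $D=f(\mathbf z^0)-f(\mathbf z^k)\ge\sum_j\Lambda_j/20$. By Cauchy–Schwarz,
$$\beta_k\le\exp\Big(-\sum_{j<k}\frac1{10\Lambda_j}\Big)\le\exp\Big(-\frac{k^2}{200D}\Big).$$
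Apply (c) to $f-\beta_k\langle\mathbf g,\cdot\rangle$. Since $\langle\mathbf g,\mathbf z^j\rangle$ decreases in $j$, (2) gives
$$f(\mathbf z^k)-f(\mathbf x^*)\le\beta_k\langle\mathbf g,\mathbf z^k-\mathbf x^*\rangle+\omega_*(0.02)\le\beta_kE+0.001.$$

Hence either $D\ge Q':=k^2/(200\ln(5E))$ or the final gap is at most $1/4$. In every case the second candidate gains at least $\min\{\Delta_t,Q'\}-1/4$ over $\mathbf x_t$. We use this bound when $\min\{\Delta_t,Q'\}\ge1$, and the bound for the damped step otherwise. ∎

### 4.3 Proof of Theorem 4

We first obtain the bound $cF$. The function $g(x)=\sqrt{1+x^2}-\ln(1+\sqrt{1+x^2})$ is, up to a constant, the convex conjugate of $-\ln(1-y^2)$. It is therefore $1$-Lipschitz, and it is self-concordant because conjugation preserves self-concordance (Nesterov and Nemirovskii, 1994, Section 2.4). Take $f_1=g$ and $f_t=g(\cdot\pm F)$ for all $t\ge2$, with a single random sign. Since $g$ is even and convex, the expected regret in round 2 is at least $g(F)-g(0)\ge F/3$.

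In the main construction, a good decision requires many hidden directions. A barrier would reveal them through its derivatives, so we add bounded convex functions, called *masks*, that cancel this information. A mask depends on a scale, and the scale itself involves hidden directions. We therefore switch a mask on only when its scale has been revealed. A binary tree ensures that each direction is masked only logarithmically many times.

**The domain.** Fix integers $L\ge0$ and $N\ge2$. Put $n=2^L$, $\ell=L+1$ and $\theta=1/(4\ell)$. Take a complete binary tree with leaves $1,\dots,n$ from left to right, and call the path from the root to leaf 1 the *spine*. For a node $v$ of height $k$, where leaves have height 0, set
$$n_v=2^kN,\qquad R_v=9\sqrt{(k+1)n_v},\qquad\varepsilon_v=\tfrac14(\theta/8)^{L-k}.$$

A point of $\mathbb R^d$ has the following coordinates:

- a scalar $a$, and a scalar $h_v$ for every node $v$;
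- a padding vector $\mathbf p_v$ for every internal node $v$;
- scalars $c_{v,1},\dots,c_{v,N}$ and padding vectors $\mathbf p_{v,1},\dots,\mathbf p_{v,N}$ for every leaf $v$.

The padding dimensions are chosen at the end, and no earlier estimate depends on them. For a leaf $v$, let $Z_v$ collect all $c_{v,i}$ and $\mathbf p_{v,i}$. For an internal node $v$, let $Z_v$ collect $\mathbf p_v$ and all coordinates of the nodes in its right subtree.

Define affine functions from the root downward by $m_{\rm root}=m:=1+a$ and
$$\rho_v=2m_v+\frac{h_v}{\sqrt{n_v}},\qquad m_{{\rm left}(v)}=m_v-\theta\rho_v,\qquad m_{{\rm right}(v)}=m_v.$$
In particular,
$$m_{{\rm left}(v)}=(1-2\theta)m_v-\theta h_v/\sqrt{n_v},\qquad(1-2\theta)^L\ge\tfrac12.\tag{3}$$
Let $\mathbf y_v=(m_v,\varepsilon_v,Z_v/R_v)$. For a leaf $v$, let
$$s_{v,i}=c_{v,i}+m_v-\frac{N-i}{4N}\rho_v .$$

The open convex set $\Omega$ is defined by three kinds of constraints:

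- the *cones* $\|\mathbf y_v\|<\rho_v$;
- the *walls* $s_{v,i}>0$;
- the *boxes* $|m|<2$, and $|h_v|<20\sqrt{n_v}$ for $v$ on the spine.

Its standard barrier is the self-concordant function
$$B=-\sum_v\ln(\rho_v^2-\|\mathbf y_v\|^2)-\sum_{v,i}\ln s_{v,i}-\ln(4-m^2)-\sum_{v\in\text{spine}}\ln\Big(400-\frac{h_v^2}{n_v}\Big).$$
We record three properties.

**(P1)** At the origin, $m_v\in[1/2,1]$ and $\rho_v=2m_v$. Hence $\rho_v-\|\mathbf y_v\|\ge2/5$ and $s_{v,i}\ge1/4$. Changing $a$ or one $h_v/\sqrt{n_v}$ by $\pm0.01$ moves each $m_u$ by at most $0.01$ and each $\rho_u$ by at most $0.03$. All these points lie in $\Omega$ and have $B\le CnN$.

**(P2)** Define $\mathbf x^\circ$ by $m=-1$, all $\rho_v=4$, all $c_{v,i}=4$, and zero padding. Then $m_v\in[-2,-1]$, $h_v/\sqrt{n_v}\in[6,8]$, $\|Z_v\|\le R_v$ and $s_{v,i}\ge1$. Thus $\mathbf x^\circ\in\Omega$ and $B(\mathbf x^\circ)\le0$.

**(P3)** On $\Omega$, the boxes and (3) give $\rho_v\le34$ along the spine. Every coordinate not bounded by a box belongs to $Z_v$ for a spine node $v$, and $\|Z_v\|\le34R_v$. Hence $\Omega$ is bounded. Using (3) again, $\varepsilon_v<\rho_v\le C\sqrt{\ell n}$ for all $v$, and $s_{v,i}\le C\sqrt{\ell nN}$. It follows that $|\ln\rho_v|\le C\ell^2$ and $B\ge-C\ell nN^2$.

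**The masks.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. For each node $v$ we define a function $G_v$ of the variable $\xi=\mathbf y_v/\rho_v$, which ranges over the open unit ball. Its first coordinate is $\mu=m_v/\rho_v$.

Let $v$ be internal, and let $\alpha$ range over the cones and walls of its right subtree. The argument of constraint $\alpha$ is $(\rho_u,\mathbf y_u)$ or $s_{u,i}$. This argument is a linear function $A_\alpha\mathbf y_v$ of $\mathbf y_v$, where we regard $\varepsilon_u$ as a multiple of $\varepsilon_v$. Write the corresponding term of $B$ as $b_\alpha(A_\alpha\mathbf y_v)$. Let $\xi^0$ be $\xi$ with its $Z_v$-part set to zero. With $W_v=R_v^2/\theta^2$, define
$$\kappa_\alpha=\Big(1-\chi\Big(\frac{2\mu}\theta\Big)\Big)\,\chi\Big(\frac{32\|A_\alpha(\xi-\xi^0)\|}\theta\Big)\big(b_\alpha(A_\alpha\xi^0)-b_\alpha(A_\alpha\xi)\big),$$
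$$G_v=C_1W_v\|\xi\|^2+\sum_\alpha\kappa_\alpha.$$
Here and below, a product is zero wherever one of its cutoff factors is zero.

Now let $v$ be a leaf. The following are affine functions of $\xi$:
$$\tau=-40N\mu,\quad u_i=\tau+10(N-i),\quad r_i=\frac{40Nc_{v,i}}{\rho_v},\quad\mathbf q_i=\frac{40N\mathbf p_{v,i}}{\rho_v}.$$
They satisfy $40Ns_{v,i}/\rho_v=r_i-u_i$. Fix a smooth $\phi$ on $[0,\infty)$ with $\phi''>0$, with $\phi(r)=r^2/2$ for $r\le2$, and with $\phi''(r)=r^{-2}$ for $r\ge3$. With $W_v=N^2$, define
$$\Psi=\tau^2+\sum_{i=1}^N\big(\phi(|r_i|)+\phi(\|\mathbf q_i\|)\big),\qquad\kappa(u,r)=\big(1-\chi(-u/4)\big)\chi(|r|)\ln(1-r/u),$$
$$G_v=C_1\Big(\Psi+\frac{\Psi^2}{N^2}\Big)+\sum_{i=1}^N\kappa(u_i,r_i).$$

Call a convex function *$(\gamma,\nu)$-regular* if $|G'''|\le\gamma(G'')^{3/2}$ and $(G')^2\le\nu G''$ along every line. Regularity is preserved by affine substitution. It is also preserved by sums, with the largest $\gamma$ and the sum of the $\nu$'s. Each term of $B$ is $(2,2)$-regular. The next lemma is a form of the conic hull construction of Nesterov and Nemirovskii (1994).

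**Lemma 9.** If $G$ is $(\gamma,\nu)$-regular and $\nu\ge1$, then $G(\mathbf y/\rho)-4\nu\ln\rho$ is $(3\gamma+16,16\nu)$-regular in $(\mathbf y,\rho)$. Its Hessian is positive definite if that of $G$ is.

**Lemma 10.** There are absolute constants $C_1,C_2\ge1$ such that every $G_v$ is smooth, is $(C_2,C_2W_v)$-regular, and satisfies $|G_v|\le C_2W_v$.

The mask of $v$ is
$$M_v=G_v(\mathbf y_v/\rho_v)-4C_2W_v\ln\rho_v .$$
A node is *active* at time $t\le n$ if it is leaf $t$ or has leaf $t$ in its left subtree. Put
$$\Phi_t=B+\sum_{v\text{ active at }t}M_v .$$
We have $\sum_vW_v\le C\ell^4nN^2$. Let $\Gamma=C_3\ell^7nN^2$ for a large absolute constant $C_3$. By (P3) and Lemma 10,
$$\sum_v\sup_\Omega|M_v|\le\Gamma,\qquad B\ge-\Gamma.\tag{4}$$

**What the masks conceal.** For $0\le i\le N$, let $Y_{t,i}=(c_{t,j},\mathbf p_{t,j})_{j>i}$. The blocks *concealed* at step $(t,i)$ are $Y_{t,i}$ and the $Z_v$ of the active internal nodes. They are disjoint. In the lexicographic order of steps, each concealed block is contained in a concealed block of the preceding step.

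For $i\ge1$ and a parameter $\eta>0$, call a point *quiet* at step $(t,i)$ if
$$\|(c_{t,i},Y_{t,i})\|\le\eta\|Z_t\|,\qquad\|Z_v\setminus\mathbf p_v\|\le\eta\|Z_v\|\ \text{ for all active internal }v.\tag{5}$$
Here $Z_v\setminus\mathbf p_v$ is $Z_v$ with the block $\mathbf p_v$ removed. Quietness is invariant under scaling.

**Lemma 11.** There is $\eta>0$, depending only on $L$ and $N$, such that the following holds for $t\le n$ and $1\le i<N$. There are a set $\Omega'$ and a function $\Phi'$, both invariant under orthogonal maps of the blocks concealed at $(t,i)$, for which:

1. a quiet point lies in $\Omega$ if and only if it lies in $\Omega'$;
2. every quiet point of $\Omega$ has $m>0$, and $\Phi_t=\Phi'$ near it.

Moreover, near the origin, $\Phi_1$ depends on each $Z_v$ with $v$ on the spine only through $\|Z_v\|$.

**The losses.** For a number $b>0$, let
$$\varphi_1=\Phi_1-\langle\nabla\Phi_1(0),\cdot\rangle,\qquad\varphi_t=\Phi_{\min\{t,n\}}+bm\quad(t\ge2).$$

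By Lemma 11, the linear term of $\varphi_1$ involves only $a$ and the variables $h_v/\sqrt{n_v}$ of the spine. These $\ell+1$ variables are bounded by 20 on $\Omega$. At the points of (P1) we have $|\Phi_1|\le C\ell^6nN^2$, so by convexity the partial derivatives at the origin obey a bound of the same order. For large $C_3$, the linear term is thus at most $\Gamma$ in absolute value on $\Omega$.

Each mask is switched on at most once and off at most once. Hence
$$\sum_{t\ge2}\sup_\Omega|\varphi_t-\varphi_{t-1}|\le3\Gamma+2b.\tag{6}$$

Since $\Omega$ is bounded, $\nabla^2B$ is bounded below by a positive multiple of the identity. Together with Lemmas 9 and 10, this shows that all $\varphi_t$ are $(C,\nu)$-regular for one finite $\nu\ge1$. The size of $\nu$ will not matter. We pass to the whole space by setting
$$f_t(\mathbf x)=C_4\min_{s>0,\ \mathbf x/s\in\Omega}P_t(\mathbf x,s),\qquad P_t(\mathbf x,s)=\varphi_t(\mathbf x/s)+4\nu(s-\ln s-1).$$

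The feasible $s$ form a nonempty open interval, and $P_t$ tends to infinity at both of its ends. By Lemma 9, $P_t$ has a positive definite Hessian. The minimizer $s(\mathbf x)$ is therefore unique and smooth.

For a direction $\mathbf h$, put $\tilde{\mathbf h}=(\mathbf h,Ds(\mathbf x)[\mathbf h])$. At $(\mathbf x,s(\mathbf x))$ we have $\partial_sP_t=0$ and $D^2P_t[\tilde{\mathbf h},(0,1)]=0$. Hence the second and third derivatives of $f_t/C_4$ along $\mathbf h$ equal those of $P_t$ along $\tilde{\mathbf h}$. By Lemma 9, an absolute constant $C_4$ makes $f_t$ self-concordant on $\mathbb R^d$, with positive definite Hessian.

Clearly $\min f_t=C_4\min\varphi_t$, and $f_1$ is minimized at the origin. Choose $b=F/(3C_4)$ and suppose that
$$\Gamma\le b/6.\tag{7}$$
Then (6) gives $\mathcal F_T\le C_4(3\Gamma+2b)\le F$.

Suppose $\mathbf x$ is quiet at some step covered by Lemma 11. Then $\mathbf x/s(\mathbf x)$ is a quiet point of $\Omega$, so it has $m>0$. By (4) and (P2), for every $t\ge2$,
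$$f_t(\mathbf x)-\min f_t\ge C_4\big(\varphi_t(\mathbf x/s(\mathbf x))-\varphi_t(\mathbf x^\circ)\big)\ge C_4(b-3\Gamma)\ge F/6.\tag{8}$$

**The learner.** Take $N=K+2$. Draw a uniformly random orthogonal matrix $U$ and present the losses $\mathbf x\mapsto f_t(U^\top\mathbf x)$. For $t\le\min\{n,T-1\}$, label the queries of round $t$ as steps $(t,1),\dots,(t,K)$. Treat the decision $\mathbf x_{t+1}$ as one more query, at step $(t,K+1)$.

Let $I_{t,i}$ be $U$ modulo orthogonal maps of the blocks concealed at $(t,i)$. This information grows from step to step.

Suppose $U^\top\mathbf x$ is quiet at $(t,i)$. Then so is the whole ray through it. By Lemma 11, $\mathbf x$ and $I_{t,i}$ determine the rotated $\varphi_t$ near every feasible point of that ray, since the linear terms involve no concealed coordinate. They therefore determine the minimizing $s$ and all derivatives of the loss at $\mathbf x$. So there is a simulator that uses only $I_{t,i}$ at step $(t,i)$ and answers every quiet query correctly.

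Run the learner against this simulator. Its query $\mathbf x$ at step $(t,i)$ is a function of $I_{t,i-1}$ and its own randomness. Given these, the component of $U^\top\mathbf x$ in each block concealed at $(t,i-1)$ is uniform on a sphere. By Markov's inequality, each inequality in (5) fails with probability at most $\eta^{-2}$ times the fraction of the relevant block's dimensions that lie outside $\mathbf p_{t,i}$, respectively $\mathbf p_v$.

Choose the padding dimensions from the leaves upward, and within a leaf from index $N$ downward, so that each of these probabilities is at most $1/(2\ell nN)$. There are at most $nN$ steps and at most $\ell$ inequalities per step. With probability at least $1/2$, all queries are thus quiet, and the simulated run equals the real run. By (8),
$$\mathrm E[R_T^*]\ge\frac F{12}\min\{n,T-1\}.$$
This bound then holds for some fixed $U$.

Finally, take the largest $L$ for which (7) holds. Then $n\ge cF/(K^2\ln^7F)$. If there is no such $L$, then $F/K^2\le C$, and the example at the start of the proof suffices. ∎

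### 4.4 Proof of Lemma 9

Restrict to a line in $(\mathbf y,\rho)$, and put $\xi=\mathbf y/\rho$ and $\sigma=\rho'/\rho$. Then $\xi''=-2\sigma\xi'$ and $\xi'''=6\sigma^2\xi'$. Let $G_k$ be the $k$-th derivative of $G$ in the direction $\xi'$. The function $P$ in the lemma satisfies
$$P'=G_1-4\nu\sigma,\qquad P''=G_2-2\sigma G_1+4\nu\sigma^2,$$
$$P'''=G_3-6\sigma G_2+6\sigma^2G_1-8\nu\sigma^3.$$
Since $2|\sigma G_1|\le2|\sigma|\sqrt{\nu G_2}\le G_2/2+2\nu\sigma^2$, we get
$$P''\ge G_2/2+2\nu\sigma^2 .$$
This proves convexity and the claim on definiteness. It also gives $(P')^2\le2\nu G_2+32\nu^2\sigma^2\le16\nu P''$. Substituting $G_2\le2P''$ and $\sigma^2\le\nu\sigma^2\le P''/2$ into $P'''$ gives $|P'''|\le(3\gamma+16)(P'')^{3/2}$. ∎

### 4.5 Proof of Lemma 10

All derivatives are taken along a line in $\xi$.

**Internal nodes.** We first show that
$$\sum_\alpha\|A_\alpha\mathbf y\|^2\le CR_v^2\|\mathbf y\|^2\qquad\text{for all }\mathbf y=(m_v,\varepsilon_v,Z_v/R_v),\tag{9}$$
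where the three components are treated as free variables. For $u$ in the right subtree of $v$, (3) and Cauchy–Schwarz give
$$m_u^2\le2m_v^2+\sum_wh_w^2/n_w,$$
with $w$ ranging over the ancestors of $u$ in that subtree. The subtree of any node $w$ contains at most $3n_w$ cones and walls. Also $\sum_u\|Z_u\|^2/R_u^2\le\|Z_v\|^2$, because a coordinate belongs to at most one $Z_u$ of each height. The left side of (9) is therefore at most $C\big(n_v(m_v^2+\varepsilon_v^2)+\|Z_v\|^2\big)$, which proves (9).

Next suppose $\mu\ge\theta/2$, and evaluate the constraints at $\xi^0$. By (3), the entry $\mu_u$ corresponding to $m_u$ is at least $\theta/4$, and the entry corresponding to $\rho_u$ is $2\mu_u$. The entry corresponding to $\varepsilon_u$ has absolute value at most $\theta/8\le\mu_u/2$. Every wall has value at least $\mu_u/2$. Hence
$$A_\alpha\xi^0\text{ satisfies constraint }\alpha\text{ and is at distance at least }\theta/8\text{ from its boundary.}\tag{10}$$

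On the support of $\kappa_\alpha$, the segment from $A_\alpha\xi^0$ to $A_\alpha\xi$ has length at most $\theta/16$. It thus stays at distance at least $\theta/16$ from the boundary. There the $k$-th derivative of $b_\alpha$ has norm at most $C\theta^{-k}$ for $k=1,2,3$. So $\kappa_\alpha$ is smooth, and
$$|\kappa_\alpha^{(k)}|\le C\theta^{-k}\big(|\mu'|+\|A_\alpha\xi'\|+\|A_\alpha(\xi^0)'\|\big)^k,\qquad k=0,1,2,3.$$

Let $S=\sum_\alpha\kappa_\alpha$, which has at most $3n_v$ terms. By (9),
$$|S|\le CW_v,\quad|S'|\le CW_v\|\xi'\|,\quad|S''|\le CW_v\|\xi'\|^2,\quad|S'''|\le C(W_v\|\xi'\|^2)^{3/2}.$$
For large $C_1$ we get $G_v''\ge W_v\|\xi'\|^2$. All claims follow, since $\|\xi\|<1$.

**Leaves.** The function $\mathbf q\mapsto\phi(\|\mathbf q\|)$ satisfies the third-derivative inequality with an absolute constant. For $\|\mathbf q\|\le3$, it is uniformly strongly convex with bounded third derivative. For $r=\|\mathbf q\|\ge3$, let $e$ be the radial component of $\mathbf q'$ and $w$ the norm of its tangential component. The second and third derivatives are
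$$\frac{e^2}{r^2}+\phi'(r)\frac{w^2}r\qquad\text{and}\qquad-\frac{2e^3}{r^3}+\frac{3ew^2}{r^3}-3\phi'(r)\frac{ew^2}{r^2}.$$
Since $\phi'(r)\ge2$, the latter is at most $C|e|/r$ times the former in absolute value. Summing over the terms of $\Psi$ gives $|\Psi'''|\le C(\Psi'')^{3/2}$.

On the unit ball, $|\tau|\le40N$ and $\sum_i(r_i^2+\|\mathbf q_i\|^2)\le CN^3$. As $\phi(r)\le Cr$, Cauchy–Schwarz gives $0\le\Psi\le CN^2$. For $H=\Psi+\Psi^2/N^2$ we have
$$H''=\Big(1+\frac{2\Psi}{N^2}\Big)\Psi''+\frac{2(\Psi')^2}{N^2},\qquad H'''=\Big(1+\frac{2\Psi}{N^2}\Big)\Psi'''+\frac{6\Psi'\Psi''}{N^2},$$
and $|H'|\le C|\Psi'|$. Thus $H$ is $(C,CN^2)$-regular, and
$$H''\ge\Psi''\ge2(\tau')^2+\sum_{i:\,|r_i|\le2}(r_i')^2.$$

The function $\kappa$ is supported on $u\le-4$, $|r|\le2$. Its partial derivatives up to order three are bounded, and those involving $\partial_u$ are $O(u^{-2})$. The $u_i$ are spaced 10 apart, so $\sum_{u_i\le-4}u_i^{-2}\le C$. Hence $S=\sum_i\kappa(u_i,r_i)$ satisfies $|S|\le CN$ and
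$$|S^{(k)}|\le C\Big(|\tau'|^k+\sum_{i:\,|r_i|\le2}|r_i'|^k\Big),\qquad k=1,2,3.$$
This gives $(S')^2\le CNH''$, $|S''|\le CH''$ and $|S'''|\le C(H'')^{3/2}$. For large $C_1$, the function $G_v=C_1H+S$ has $G_v''\ge H''$, and all claims follow. ∎

### 4.6 Proof of Lemma 11

Call a node *future* if it lies in the right subtree of an active internal node. These subtrees are disjoint. Let $\Omega'$ be defined by all constraints of $\Omega$ except those of future nodes and the walls $s_{t,j}>0$ with $j>i$. The retained constraints involve concealed blocks only through their norms, so $\Omega'$ is invariant. Clearly $\Omega\subseteq\Omega'$. Consider a quiet point of $\Omega'$.

*The active leaf.* Its cone gives $\|Z_t\|<R_t\rho_t$. For small $\eta$, (5) then gives $|r_j|<1$ for $j\ge i$ and $\|\mathbf q_j\|<1$ for $j>i$. The retained wall $s_{t,i}>0$ gives $u_i<r_i<1$. Thus $u_j<-9$ for all $j>i$, and the omitted walls hold.

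Near the point, for $j>i$,
$$-\ln s_{t,j}+\kappa(u_j,r_j)=-\ln\frac{-u_j\rho_t}{40N},$$
which involves no concealed coordinate. The terms of $\Psi$ with $j>i$ add up to $\frac12(40N/\rho_t)^2\|Y_{t,i}\|^2$. Also $\tau=u_N<0$, so $m_t>0$.

*The active internal nodes.* The values $m_v$ do not increase along the path from the root to leaf $t$, because $\rho_v>0$ on that path. Hence $m>0$. Moreover, every active internal node $v$ has $m_v-\theta\rho_v\ge m_t>0$, that is, $\mu>\theta$.

The maps $A_\alpha$ do not involve $\mathbf p_v$. For small $\eta$, (5) and (9) therefore give
$$\|A_\alpha(\xi-\xi^0)\|\le CR_v\eta<\theta/32 .$$
By (10), every future constraint holds, so the point lies in $\Omega$. Both cutoff factors of $\kappa_\alpha$ equal 1 nearby. Since $b_\alpha$ is logarithmically homogeneous,
$$b_\alpha(A_\alpha\mathbf y_v)+\kappa_\alpha=b_\alpha\big(A_\alpha(m_v,\varepsilon_v,0)\big),$$
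which again involves no concealed coordinate.

Let $\Phi'$ be obtained from $\Phi_t$ by these substitutions, wherever the resulting expression is defined. All remaining terms involve concealed blocks only through their norms. This proves both numbered claims.

At the origin, every spine node has $\mu=1/2>\theta$, and leaf 1 has $u_j<-9$ for all $j$. The same substitutions therefore apply with $(t,i)=(1,0)$, which proves the last claim. ∎

### 4.7 Proof of Theorem 6

*Upper bound.* Split the rounds into blocks of length $J=\lceil\sqrt{F\ln F}/K\rceil$. Play one point throughout a block. Use the block's $JK$ queries to run one round of Algorithm 1 on its first loss.

The first losses of the blocks have variation at most $F$. By Theorem 3 with budget $JK$, the gaps at the first rounds of the blocks sum to at most $CF$. Within a block, the gap exceeds its first value by at most twice the variation inside that block. Hence $R_T^*\le CJF$. Every gap is at most $CF$, so also $R_T^*\le CTF$.

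*Lower bound.* Use the construction of Section 4.3 with $L=0$ and $N=(K+1)J+1$, where $J$ is now the largest positive integer for which (7) holds. Then $J\ge c\sqrt F/K$.

All $\varphi_t$ differ from $\Phi_1$ by linear terms that involve no concealed coordinate. The simulator can therefore answer a quiet query to any loss. Label the queries of the first $J$ rounds, and the decisions that follow them, as steps $(1,1),\dots,(1,N-1)$. The argument of Section 4.3 gives
$$\mathrm E[R_T^*]\ge\frac F{12}\min\{J,T-1\}.$$
If no such $J$ exists, then $\sqrt F/K\le C$. The one-dimensional example at the start of Section 4.3 then suffices, since it is unaffected by replay. ∎

## 5. Conclusion and Future Work

We determined, up to logarithmic factors, the dynamic regret of self-concordant losses as a function of the horizon, the functional variation and the query budget. Path-following makes $K$ queries in one round worth about $K^2$ in function value. Combining queries from different rounds in the same way requires access to an old loss.

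Three questions remain. First, the logarithmic factors in the upper and lower bounds do not match. Second, the padding makes the dimension of our hard instances very large, so the rate in a fixed dimension is open. Third, our adversary spends its variation unevenly. We have not shown that the quadratic regret in Corollary 5 persists when every $v_t$, rather than their average, is at most $V$.
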